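# A Second-Order Coding Theorem for Bernoulli Sources with Sparse Generator Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear transmission of $k$ Bernoulli digits, with side information at the receiver, by $m=\Theta(k)$ uses of a fixed binary-input output-symmetric (BIOS) channel. Wang, Zhu and Ma proved that Bernoulli generator matrix codes (BGMCs) of any constant density achieve the system capacity. For every nondegenerate source and channel, and all densities from order $(\ln k)/k$ up to $1/2$, we prove matching second-order bounds on the probability of correct decoding under the optimal decoder. They hold both for the BGMC ensemble and for the best matrix of the given density. In each case the probability is an error-floor factor times a Gaussian factor. The Gaussian factor is shifted by an explicit sparsity penalty, which we determine within a factor $1+o(1)$. When the error floor vanishes, this gives the leading term of the gap to the system capacity at logarithmic row weight, and the constant in the row weight above which sparse codes have the dispersion of dense linear codes. The converse holds for every binary matrix.

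## I. Introduction

A source with conditional entropy $H$ can be sent reliably over a channel with capacity $C$ at any ratio $k/m<C/H$. Wang, Zhu and Ma [1, Theorem 2] showed that a single linear code achieves this *system capacity* in frame-error rate (FER), even when its generator matrix has independent Bernoulli entries with an arbitrarily small fixed mean $\rho$. Their result was developed further in [2], again for fixed $\rho$. Such a matrix still has order $k^2$ ones, and the theorem does not say how many channel uses beyond $kH/C$ are needed. For unconstrained joint source-channel codes, this excess has order $\sqrt k$ and is governed by the dispersion [3], [4].

Much sparser matrices are known to suffice for channel coding at a fixed gap to capacity. Sparse random generator matrices were studied in [5]. Mazumdar, Chandar and Wornell [6] proved that logarithmic row weight is necessary and sufficient, in order of magnitude, on the binary erasure and symmetric channels. Pang, Mahdavifar and Pradhan [7] obtained logarithmic column weights on general BIOS channels, and inverse polylogarithmic gaps with polylogarithmic weights. For noiseless parity checks, Gallager [8] showed that sparsity causes a loss of rate, and Wiechman and Sason [9] bounded that loss by a power series on general BIOS channels. Finite-length achievability bounds for parity-check ensembles are given in [10].

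In this paper we determine how density, FER and gap to capacity constrain one another in the model of [1]. Under the assumptions of Section II, the probability of correct decoding is
$$
e^{-\lambda}\,\Phi\!\left(\frac{mC-kH-(1+o(1))\,\delta}{\sigma}\right)+o(1).
$$
Here $\sigma^2$ is the usual dispersion term, $\lambda$ depends on the row weights, and $\delta$ depends on the column weights. We prove this for BGMCs and, with different $\lambda$ and $\delta$, for the optimal matrix with a given number of ones. In particular, $O(k\ln k)$ ones suffice for the optimal dispersion. For some sources and channels there is also a range of densities in which reliable transmission is possible but the optimal dispersion is not.

Section II gives the model and the results. Section III proves the converse, Section IV proves achievability, and Section V concludes.

Logarithms are natural, $0^0=1$, and $\Phi$ is the standard normal distribution function. For $u\in\mathbb F_2$ we write $\bar u=(-1)^u$. The Hamming weight is $|\cdot|$, and $\mathbf 1_A$ is the indicator vector of a set $A$. "With high probability" means with probability $1-o(1)$ as $k\to\infty$.

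## II. System Model and Problem Statement

### A. Linear Codes with Side Information

Let $(U_i,V_i)$, $1\le i\le k$, be independent copies of a pair $(U,V)$ with $U\in\mathbb F_2$. The variable $V$ may be a noisy systematic bit, as in [1], or any other side information. The encoder sends $\mathbf X=\mathbf U\mathbf G$, where $\mathbf G\in\mathbb F_2^{k\times m}$, over a memoryless BIOS channel $W$. Thus a measure-preserving involution of the output alphabet exchanges the densities $W(\cdot|0)$ and $W(\cdot|1)$.

The receiver estimates $\mathbf U$ from $(\mathbf V,\mathbf Y)$ by the maximum a posteriori (MAP) rule, breaking ties uniformly. Its success probability is $P_c(\mathbf G)=1-\mathrm{FER}$.

Let $H=H(U|V)$, let $C$ be the capacity of $W$, and let $Z=\int\sqrt{W(y|0)W(y|1)}\,dy$. Define $Q$, $t$ and $s$ by
$$
W(y|x)=Q(y)\bigl(1+\bar x\,t(y)\bigr),\qquad s=\mathbf E[\bar U\mid V].
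$$
Under $Q$, the variable $t$ is symmetric. Write $t_j=t(Y_j)$ and $s_i=\mathbf E[\bar U_i\mid V_i]$, and put
$$
\tau_n=\mathbf E s^{2n},\qquad \eta_n=\mathbf E_Q t^{2n},\qquad \tau=\tau_1,\qquad \eta=\eta_1,
$$
$$
\sigma^2=k\operatorname{Var}\ln P(U|V)+m\operatorname{Var}\ln\bigl(1+\bar X t(Y)\bigr).
$$

*Standing assumptions:* The source and the channel are fixed, $m=\Theta(k)$, and $H,C,\sigma>0$. The condition on $\sigma$ excludes only a uniform source, independent of $V$, sent over a noiseless channel. It follows that $Z<1$, $\tau<1$, $\eta>0$ and $\sigma=\Theta(\sqrt k)$.

Two functions describe the cost of sparsity. For rows, let $p(w)$ be the MAP error probability for $U$ given $V$ and $w$ independent transmissions of $U$ over $W$. For columns, let
$$
\Delta(d)=\sum_{n\ge1}\frac{\eta_n\,\tau_n^{\,d}}{2n(2n-1)}. \tag{1}
$$
If $X=U_1+\dots+U_d$, then given $\mathbf V$ the output has density $Q\cdot(1+t s_1\cdots s_d)$. Expanding $(1+x)\ln(1+x)$ gives
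$$
\Delta(d)=\mathbf E\ln\bigl(1+t(Y)s_1\cdots s_d\bigr)=C-I(X;Y|\mathbf V). \tag{2}
$$
Thus (1) is the noisy-channel analogue of the series in [9]. The function $\Delta$ is convex and nonincreasing, and
$$
\tfrac{\eta}{2}\tau^d\le\Delta(d)\le C\tau^d,\qquad \Delta(d)-\Delta(d+1)\ge\tfrac{\eta}{2}(1-\tau)\tau^d. \tag{3}
$$

### B. A Second-Order Coding Theorem

For a matrix $\mathbf G$ with row weights $w_i$ and column weights $d_j$, put
$$
\Pi_{\mathbf G}=\prod_i\bigl(1-p(w_i)\bigr),\qquad \delta_{\mathbf G}=\sum_j\Delta(d_j).
$$

*Theorem 1:* Under the standing assumptions, for each fixed $\beta\in(0,1)$ and uniformly over all $\mathbf G\in\mathbb F_2^{k\times m}$,
$$
P_c(\mathbf G)\le \Pi_{\mathbf G}\,\Phi\!\left(\frac{mC-kH-(1-\beta)\delta_{\mathbf G}}{\sigma}\right)+o(1).
$$

Given a density $\rho$, let $N=\lfloor\rho km\rfloor$. We consider two classes of codes.

*Optimal codes:* Let $P^*$ be the maximum of $P_c(\mathbf G)$ over matrices with at most $N$ ones. With minima taken over nonnegative integers, put
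$$
\lambda^*=\min_{w_1+\dots+w_k=N}\sum_i p(w_i),\qquad \delta^*=\min_{d_1+\dots+d_m=N}\sum_j\Delta(d_j).
$$

*BGMC ensemble:* Let $P^{\rm B}$ be the mean of $P_c(\mathbf G)$ when the entries are independent Bernoulli$(\rho)$ variables. Put
$$
\lambda^{\rm B}=k\,\mathbf E\,p\bigl(\mathrm{Bin}(m,\rho)\bigr),\qquad \delta^{\rm B}=m\,\mathbf E\,\Delta\bigl(\mathrm{Bin}(k,\rho)\bigr).
$$

*Theorem 2 (main theorem):* Under the standing assumptions, let $\rho=\rho_k\le 1/2$ satisfy $\rho k=\Omega(\ln k)$. Let $(P,\lambda,\delta)$ be either $(P^*,\lambda^*,\delta^*)$ or $(P^{\rm B},\lambda^{\rm B},\delta^{\rm B})$. For each fixed $\beta\in(0,1)$,
$$
e^{-\lambda}\Phi\!\left(\frac{mC-kH-(1+\beta)\delta}{\sigma}\right)-o(1)\;\le\; P\;\le\; e^{-\lambda}\Phi\!\left(\frac{mC-kH-(1-\beta)\delta}{\sigma}\right)+o(1). \tag{4}
$$
In particular, if $\delta=O(\sqrt k)$, then $P=e^{-\lambda}\Phi\bigl((mC-kH-\delta)/\sigma\bigr)+o(1)$.

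To state the resulting gap to capacity, define two exponents, with $\ln(1/0)=\infty$.

| | $\xi_{\rm row}$ | $\xi_{\rm col}$ |
|---|---|---|
| Optimal codes | $\ln(1/Z)$ | $(C/H)\ln(1/\tau)$ |
| BGMC ensemble | $1-Z$ | $(C/H)(1-\tau)$ |

*Corollary 1:* Fix a source and a channel as above, one of the two classes, $\epsilon\in(0,1/2)$, and $c>1/\xi_{\rm row}$. Set $\rho=c\ln k/m$, which corresponds to mean row weight $c\ln k$. Let $m_\epsilon$ be the least $m\ge 2c\ln k$ with $P\ge1-\epsilon$. Then
$$
Cm_\epsilon-kH=(1+o(1))\left[\sigma_0\,\Phi^{-1}(1-\epsilon)+\delta_0\right],\qquad \delta_0=\Theta\bigl(k^{1-c\,\xi_{\rm col}}\bigr). \tag{5}
$$
Here $\sigma_0$ and $\delta_0$ are the values of $\sigma$ and $\delta$ at $m_0=\lceil kH/C\rceil$, and $\delta_0=0$ if $\xi_{\rm col}=\infty$. Hence, for such $c$, the second-order term equals that of unconstrained linear codes if and only if $c\,\xi_{\rm col}>1/2$.

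*Remarks:*

- For fixed $\rho$, both $\lambda^{\rm B}$ and $\delta^{\rm B}$ tend to zero. Taking $m=\lfloor k/r\rfloor$ with $0<r<C/H$ recovers [1, Theorem 2] under the standing assumptions.
- The leading constant of the penalty is explicit. By (1), $\Delta(d)=C\tau^d$ if $|s|\in\{0,1\}$ almost surely, and $\Delta(d)\sim\frac\eta2\tau^d$ otherwise.
- Suppose that $U$ is uniform and that both the systematic and the parity bits are erased with probability $0.1$. Then $Z=0.1$, $\tau=0.9$ and $C/H=9$. For optimal codes the floor vanishes when $c>0.434\ldots$, but the optimal dispersion requires $c>0.527\ldots$. Between these values, the excess length has order $k^{1-9c\ln(10/9)}\gg\sqrt k$. For BGMCs, both conditions of the corollary hold when $c>10/9$.

## III. Converse for Arbitrary Linear Codes

### A. Log-Likelihood Ratios and Repetition Codes

Define
$$
L_i=\ln\frac{P(U_i|V_i)}{P(U_i+1|V_i)},\qquad L_{k+j}=\ln\frac{W(Y_j|X_j)}{W(Y_j|X_j+1)}.
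$$
These variables take values in $(-\infty,\infty]$. By channel symmetry they are independent, and their joint law does not depend on $\mathbf G$. For a set $A$ of rows, the log posterior ratio of $\mathbf U$ to $\mathbf U+\mathbf 1_A$ is
$$
D(A)=\sum_{i\in A}L_i+\sum_{j:\,(\mathbf 1_A\mathbf G)_j=1}L_{k+j}.
$$
Given $\mathbf L$, the success probability $\phi(\mathbf L)$ is $0$ if some $D(A)<0$, and is $1/\#\{A:D(A)=0\}$ otherwise. Hence $\phi$ is nondecreasing in every coordinate. The same is true of
$$
S=\sum_i\ln P(U_i|V_i)+\sum_j\ln(1+\bar X_jt_j)=m\ln2-\sum_{n=1}^{k+m}J(L_n),\qquad J(\ell)=\ln(1+e^{-\ell}).
$$
We have $J\ge0$ and $\mathbf Ee^{J(L_n)}\le2$. The Berry–Esseen theorem therefore gives, uniformly in $a$,
$$
\Pr\{S\ge a\}=\Phi\bigl((mC-kH-a)/\sigma\bigr)+o(1). \tag{6}
$$
We also use Harris's inequality [11]: square-integrable, coordinatewise nondecreasing functions of independent variables have nonnegative covariance.

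*Lemma 1:* The function $p$ is nonincreasing, $p(0)>0$, and $p(w)\le\min(1/2,Z^w)$. If $Z>0$, then $p(w)=\Theta\bigl(Z^w(w+1)^{-\kappa}\bigr)$ for some $\kappa\in\{0,1/2\}$.

*Proof:* Monotonicity and the bound $1/2$ are clear, and $p(0)=\mathbf E\min_uP(u|V)>0$ because $H>0$. With $I_w=\int\min_x\prod_{n\le w}W(y_n|x)\,d\mathbf y$, we have $p(0)I_w\le p(w)\le I_w\le Z^w$.

Suppose that $Z>0$. Let $\ell_1,\ell_2,\dots$ be independent copies of $\ln[W(y|0)/W(y|1)]$ under the density $\sqrt{W(y|0)W(y|1)}/Z$. They are symmetric, $\mathbf Ee^{|\ell_1|/2}\le2/Z$, and
$$
I_w=Z^w\,\mathbf Ee^{-|\ell_1+\dots+\ell_w|/2}.
$$
If $\ell_1=0$ almost surely, take $\kappa=0$. Otherwise, by Berry–Esseen, the sum lies in each unit interval with probability $O(w^{-1/2})$. It lies in a sufficiently long fixed interval about zero with probability $\Omega(w^{-1/2})$. This gives $\kappa=1/2$. $\square$

For Gaussian channels, a product bound over mutually orthogonal rows appears in [2, Theorem 5]. We need the product over all rows.

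*Lemma 2:* For every source, BIOS channel and matrix, $P_c(\mathbf G)\le\Pi_{\mathbf G}$.

*Proof:* Let $\partial j$ be the support of column $j$, and discard zero columns. One column at a time, replace $Y_j$ by independent transmissions over $W$ of the bits $U_i$, $i\in\partial j$. We claim that this does not decrease the MAP success probability.

Fix all other observations, and let $g(\mathbf u)$ be their joint density with $\mathbf U=\mathbf u$. Let $\mathbf u^x$ maximize $g$ subject to $(\mathbf u\mathbf G)_j=x$. Before the replacement, the contribution to the success probability is
$$
\int\max_{x}g(\mathbf u^x)W(y|x)\,dy.
$$
The vectors $\mathbf u^0$ and $\mathbf u^1$ differ at some $i\in\partial j$. After the replacement, a decoder may choose between these two vectors using only the new observation of $U_i$. By symmetry this gives the same contribution, which proves the claim.

When all columns have been replaced, the system consists of $k$ independent repetition codes, whose success probability is $\Pi_{\mathbf G}$. $\square$

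### B. Separating the Error Floor from the Waterfall

The next lemma shows that the two causes of error multiply. Its proof combines the Margulis–Russo derivative formula, used for decoding thresholds in [12], with a covariance comparison of the kind used by Newman [13].

*Lemma 3:* Uniformly in $\mathbf G$ and $a$,
$$
\mathbf E\bigl[\phi\,1\{S\ge a\}\bigr]\le\Pi_{\mathbf G}\Pr\{S\ge a\}+o(1).
$$

*Proof:* Obtain $\mathbf L^\zeta$ from $\mathbf L$ by replacing each coordinate by $+\infty$, independently with probability $\zeta$. The function $\psi(\zeta)=\mathbf E\phi(\mathbf L^\zeta)$ is a polynomial that maps $[0,1]$ into $[0,1]$. We may therefore fix $\zeta\in(0,k^{-1/4})$ with $\psi'(\zeta)\le k^{1/4}$. The function $f(\mathbf L)=\mathbf E[\phi(\mathbf L^\zeta)\mid\mathbf L]$ is nondecreasing and at least $\phi$.

The vector $\mathbf L^\zeta$ describes the system in which each source bit and each code bit is revealed with probability $\zeta$. Lemma 2 for that system gives
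$$
\mathbf Ef\le\prod_i\bigl(1-(1-\zeta)^{w_i+1}p(w_i)\bigr)\le\Pi_{\mathbf G}+o(1). \tag{7}
$$
To see the last step, note that the rows with $w_i>\ln^2k$ have $\sum p(w_i)=o(1)$. For the other rows, put $\theta=\zeta(1+\ln^2k)=o(1)$ and use $1-(1-\theta)p\le(1-p)^{1-2\theta}$, valid for $p\le1/2$. Finally, $x^{1-2\theta}=x+o(1)$ uniformly on $[0,1]$.

Let $g_n(\ell)$ be the mean of $f$ when coordinate $n$ is set to $\ell$, and let $h_n=g_n(\infty)-g_n(L_n)\in[0,1]$. Differentiating the product measure gives $\sum_n\mathbf Eh_n=(1-\zeta)\psi'(\zeta)$. Also $\mathbf E(J(L_n)-\ln k)^+\le2/k$. Hence
$$
\operatorname{Cov}(f,S)=\sum_n\operatorname{Cov}\bigl(h_n,J(L_n)\bigr)\le\sum_n\Bigl(\ln k\;\mathbf Eh_n+\frac2k\Bigr)=O(k^{1/4}\ln k).
$$
Let $\chi$ equal $0$ up to $a-k^{1/3}$, equal $1$ from $a$ onward, and be linear in between. Then $k^{-1/3}S-\chi(S)$ is nondecreasing in $\mathbf L$. Harris's inequality gives
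$$
\operatorname{Cov}(f,\chi(S))\le k^{-1/3}\operatorname{Cov}(f,S)=o(1).
$$
Consequently
$$
\mathbf E\bigl[\phi\,1\{S\ge a\}\bigr]\le\mathbf E[f\chi(S)]\le\mathbf Ef\cdot\Pr\{S\ge a-k^{1/3}\}+o(1).
$$
Now apply (6) and (7). $\square$

### C. Concentration of the Sparsity Penalty

*Lemma 4:* Fix $\gamma\in(0,1)$. Let $\mathbf G$ have at most $k$ rows and $O(k)$ columns, and suppose that
$$
\sum_{j':\,\partial j'\cap\partial j\ne\emptyset}\tau^{|\partial j'\setminus\partial j|}\le k^{1/4}d_j\quad\text{for every }j. \tag{8}
$$
Let $\tilde s_i$ be a function of $s_i$ lying between $0$ and $s_i$, and put
$$
T=\sum_j\ln\Bigl(1+\gamma t_j\prod_{i\in\partial j}\tilde s_i\Bigr).
$$
With high probability, uniformly in $\mathbf G$ and $\tilde s$,
$$
T\le(1+k^{-1/16})\delta_{\mathbf G}+k^{7/16}.
$$
If $\tilde s_i=s_i$, then also $T\ge(\gamma-k^{-1/16})\delta_{\mathbf G}-k^{7/16}$ with high probability.

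*Proof:* Call the summands $T_j$. For $|b|\le1$, the function $Q\cdot(1+tb)$ is a probability density. Nonnegativity of relative entropy and (2) therefore give $\mathbf ET_j\le\Delta(d_j)$. If $\tilde s_i=s_i$, the inequality $\ln(1+\gamma x)\ge\gamma\ln(1+x)$ gives $\mathbf ET_j\ge\gamma\Delta(d_j)$.

For the variance, write
$$
t_j\prod_{i\in\partial j}\tilde s_i=(\bar X_jt_j)\prod_{i\in\partial j}(\bar U_i\tilde s_i). \tag{9}
$$
The variables $\bar X_jt_j=\tanh(L_{k+j}/2)$ and $\bar U_i\tilde s_i$ are mutually independent and bounded by one in absolute value. Moreover, $|\mathbf E(\bar U_i\tilde s_i)^n|\le\tau$ for every $n\ge1$. Expanding both logarithms in power series yields
$$
|\operatorname{Cov}(T_j,T_{j'})|\le2\ln^2(1-\gamma)\,\tau^{|\partial j\cup\partial j'|}.
$$
Distinct columns with disjoint supports have covariance zero. By (8),
$$
\operatorname{Var}T\le O(1)\sum_j\tau^{d_j}(1+k^{1/4}d_j)\le O(k^{1/4}\ln^2k)\,\delta_{\mathbf G}+o(1).
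$$
Here we used (3) for $d_j\le\ln^2k$; the other columns contribute $o(1)$. Chebyshev's inequality now gives $|T-\mathbf ET|\le k^{-1/16}\delta_{\mathbf G}+k^{7/16}$ with high probability. $\square$

### D. Proof of Theorem 1

An arbitrary matrix need not satisfy (8), so we first remove some rows. Let $\delta(R)$ be the value of $\delta_{\mathbf G}$ after the rows in $R$ are deleted, and put $c_0=\eta(1-\tau)/2$. Choose $R$ to maximize $\delta(R)-c_0k^{1/4}|R|$. Comparison with the empty set gives
$$
\delta(R)\ge\delta_{\mathbf G}+c_0k^{1/4}|R|. \tag{10}
$$
Write $E_j=\partial j\setminus R$. Comparison with $R\cup E_j$, together with (3), gives
$$
c_0\sum_{j':\,E_{j'}\cap E_j\neq\emptyset}\tau^{|E_{j'}\setminus E_j|}\le\delta(R\cup E_j)-\delta(R)\le c_0k^{1/4}|E_j|.
$$
Thus the remaining matrix satisfies (8).

Take $\gamma=1-\beta/2$. In the original system, define
$$
b_j=\gamma\prod_{i\in\partial j\cap R}\bar U_i\prod_{i\in E_j}s_i,\qquad T=\sum_j\ln(1+t_jb_j).
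$$
By the factorization used in (9), $T$ has the law of the sum in Lemma 4 for the remaining matrix. That lemma and (10) show that, with high probability,
$$
T\ge(1-\beta)\delta_{\mathbf G}+|R|-k^{7/16}. \tag{11}
$$

We finish with the usual change of output measure [14]. For each $(\mathbf v,\mathbf u_R)$, the function $Q_{\mathbf v,\mathbf u_R}(\mathbf y)=\prod_jQ(y_j)(1+t(y_j)b_j)$ is a probability density, and
$$
e^{S-T}=\frac{P(\mathbf U|\mathbf V)\,W^m(\mathbf Y|\mathbf U\mathbf G)}{Q_{\mathbf V,\mathbf U_R}(\mathbf Y)}.
$$
Given its tie-breaking randomness, the decoder outputs one $\mathbf u$ for each $(\mathbf v,\mathbf y)$. Bound the corresponding $Q_{\mathbf v,\mathbf u_R}$ by the sum over all $2^{|R|}$ values of $\mathbf u_R$, and integrate. This gives
$$
\Pr\{\text{correct},\ S-T\le-|R|-k^{1/4}\}\le2^{|R|}e^{-|R|-k^{1/4}}=o(1).
$$
With (11), we obtain $P_c(\mathbf G)\le\mathbf E[\phi\,1\{S\ge a\}]+o(1)$ for $a=(1-\beta)\delta_{\mathbf G}-2k^{7/16}$. Since $k^{7/16}=o(\sigma)$, Lemma 3 and (6) complete the proof. $\square$

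### E. The Upper Bounds in Theorem 2

A matrix with at most $N$ ones has $\Pi_{\mathbf G}\le e^{-\lambda^*}$ and $\delta_{\mathbf G}\ge\delta^*$. Theorem 1 thus gives the upper bound on $P^*$.

For BGMCs, independence of the rows gives $\mathbf E\Pi_{\mathbf G}=(1-\lambda^{\rm B}/k)^k\le e^{-\lambda^{\rm B}}$. Independence of the columns gives $\operatorname{Var}\delta_{\mathbf G}\le\delta^{\rm B}$, so that with high probability
$$
|\delta_{\mathbf G}-\delta^{\rm B}|\le k^{-1/16}\delta^{\rm B}+k^{7/16}. \tag{12}
$$
Averaging Theorem 1, with $\beta/2$ in place of $\beta$, gives the upper bound on $P^{\rm B}$. $\square$

## IV. Coding Theorem for BGMCs and Optimal Sparse Codes

It remains to prove the lower bound in (4). Put $d=\rho k$. By passing to subsequences, we may assume that $d/\ln k$ converges in $(0,\infty]$ and that $\lambda$ converges in $[0,\infty]$. The bound is trivial if $\lambda\to\infty$. In Subsections A–D we assume $\lambda=O(1)$ and $d=\Theta(\ln k)$. Larger densities are treated in Subsection E.

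### A. Two Multigraph Ensembles

We draw a bipartite multigraph on the rows and columns, and let $G_{ij}$ be the parity of the number of edges between $i$ and $j$.

*Poisson ensemble:* The edge multiplicities are independent Poisson variables with mean $\mu=-\frac12\ln(1-2\rho)\sim\rho$. The resulting matrix has exactly the BGMC distribution.

*Near-regular ensemble:* Choose degrees $w_i^\circ$ and $d_j^\circ$ attaining $\lambda^*$ and $\delta^*$, and match the $N$ row sockets to the $N$ column sockets uniformly at random. The matrix has at most $N$ ones, so its mean success probability is a lower bound on $P^*$.

The degrees can be chosen with $w_i^\circ=\rho m+O(1)$ and $d_j^\circ=d+O(1)$, as follows.

- If $Z>0$, Lemma 1 gives an integer $h$ with $p(w+h)\le p(w)/3$ for all $w$. If two row degrees differed by $2h$ or more, moving $h$ units from the larger to the smaller would decrease $\sum_i p(w_i^\circ)$. If $Z=0$, nearly equal degrees attain $\lambda^*=0$.
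- If $\tau>0$, nearly equal column degrees are optimal by convexity. If $\tau=0$, all positive degrees are optimal. In that case we choose degrees $d+O(1)$ that are all odd, with at most one exception.

Let $\Psi_j$ be the generating function of the degree of column $j$, and give row $i$ a mass $\pi_i$:
$$
\text{Poisson: }\ \Psi_j(x)=e^{-k\mu(1-x)},\ \ \pi_i=\frac1k;\qquad\quad \text{near-regular: }\ \Psi_j(x)=x^{d_j^\circ},\ \ \pi_i=\frac{w_i^\circ}{N}.
$$
In both cases $\pi_i=(1+o(1))/k$ uniformly in $i$. For a set $A$ of rows, write $\omega=|A|$, $\alpha=\omega/k$ and $\alpha'=\sum_{i\in A}\pi_i$.

*Lemma 5:* Give the rows fixed labels from a set of size $r$, and let $\nu$ be the distribution of the labels under $(\pi_i)$. Each edge carries the label of its row. Let $F$ be a nonnegative function of a multiset of labels, and let $F_j$ be its value at column $j$. Then
$$
\mathbf E\prod_jF_j\le(N+1)^r\prod_j\mathbf E_\nu F_j,
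$$
where under $\mathbf E_\nu$ the degree has generating function $\Psi_j$ and the labels are independent with law $\nu$.

*Proof:* In the Poisson ensemble, equality holds without the prefactor. In the near-regular ensemble, the labels at the column sockets are distributed as $N$ independent samples from $\nu$, conditioned on having type $\nu$. This event has probability at least $(N+1)^{-r}$ [15, Theorem 11.1.4]. $\square$

We have $\mathbf Ee^{-L_i/2}=\mathbf E\sqrt{1-s^2}\le\sqrt{1-\tau}$ and $\mathbf Ee^{-L_{k+j}/2}=Z$. Markov's inequality gives the Bhattacharyya bound
$$
\Pr\{D(A)\le0\mid\mathbf G\}\le(1-\tau)^{\omega/2}\,Z^{|\mathbf 1_A\mathbf G|}. \tag{13}
$$
As in [1], we separate the competing source words by their distance from $\mathbf U$.

### B. Competitors at Small and Extreme Distances

Say that $A$ *collides* if two edges leaving $A$ end in the same column. If $A$ does not collide, its rows have disjoint supports, and
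$$
D(A)=\sum_{i\in A}D(\{i\}). \tag{14}
$$

*Lemma 6:* There is a constant $\alpha_0\in(0,1/4)$ such that, with high probability, $D(A)>0$ for every colliding set with $\alpha\le\alpha_0$. If $\tau>0$, the same holds for every set with $\alpha\ge1-\alpha_0$.

*Proof:* Let $B=K\ln^2k$, where $K$ is a large constant. We first show that for some $q$ with $kq=O(\sqrt{\ln k})$,
$$
\mathbf E\bigl[Z^{|\mathbf 1_A\mathbf G|};\,A\text{ collides}\bigr]\le q^\omega\bigl(e^{B\omega^2/k}-1\bigr)\qquad(\omega\le k/B). \tag{15}
$$

In the near-regular ensemble, put $q=z^{\min_i w_i^\circ}$. If $Z>0$, take $z=Z$; then Lemma 1 and $\lambda^*=O(1)$ give the bound on $kq$. If $Z=0$, take a constant $z\in(0,1)$ so small that $kq\le1$.

Expose the $n=O(\omega\ln k)$ edges leaving $A$ one at a time. Each enters a column already hit with conditional probability at most $y=O(\omega\ln k/k)$. The number $K_A$ of such edges is stochastically dominated by $\mathrm{Bin}(n,y)$, and $|\mathbf 1_A\mathbf G|\ge n-2K_A$. The left side of (15) is therefore at most
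$$
q^\omega\,\mathbf E[z^{-2K_A};K_A\ge1]\le q^\omega\bigl[(1+yz^{-2})^n-1\bigr],
$$
which proves (15) for large $K$.

In the Poisson ensemble, put $q=e^{-m\mu(1-Z)}$ and $y=\omega\mu\le1$. The left side of (15) equals
$$
e^{-my}\bigl[(\cosh y+Z\sinh y)^m-(1+Zy)^m\bigr]\le q^\omega\bigl(e^{my^2}-1\bigr),
$$
because $\cosh y+Z\sinh y\le(1+Zy)(1+y^2)$. This again gives (15). To bound $kq$, note that the row weight $w_1$ is at most the row degree, so $\mathbf EZ^{w_1}\ge q$. Lemma 1 and the inequalities of Harris and Jensen give
$$
\lambda^{\rm B}\ge\Omega(k)\,\mathbf E\bigl[Z^{w_1}(w_1+1)^{-1/2}\bigr]\ge\Omega\bigl(kq/\sqrt{\rho m+1}\bigr),
$$
as required.

Now use (13), (15) and $e^x-1\le xe^x$. The colliding sets with $\omega\le k/B$ contribute probability at most
$$
\sum_{\omega\ge1}\frac{(kq)^\omega}{\omega!}\,\frac{B\omega^2}{k}\,e^{\omega}\le\frac Bk\,e^{e^2kq}=o(1).
$$

Next let $1/B<\alpha\le\alpha_0$, and label each row by its membership in $A$. With independent labels, column $j$ has odd parity with probability $(1-\Psi_j(1-2\alpha'))/2$. For large $k$ we have $\Psi_j(1-2\alpha')\le e^{-\alpha d}$. Lemma 5 gives
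$$
\mathbf EZ^{|\mathbf 1_A\mathbf G|}\le(N+1)^2\exp\bigl[-\tfrac14(1-Z)\,m\min(1,\alpha d)\bigr]. \tag{16}
$$
There are at most $\exp[k\alpha\ln(e/\alpha)]$ sets of size $\alpha k$. In this range $\ln(e/\alpha)\le\ln(eB)=o(d)$. For small $\alpha_0$ and large $k$, it follows that
$$
k\alpha\ln(e/\alpha)\le\tfrac18(1-Z)\,m\min(1,\alpha d).
$$
The total contribution of these sets is $e^{-\Omega(k/\ln k)}$.

Finally, if $\tau>0$, the sets with $\alpha\ge1-\alpha_0$ contribute at most $e^{k\alpha_0\ln(e/\alpha_0)}(1-\tau)^{(1-\alpha_0)k/2}$ by (13). This tends to zero for small $\alpha_0$. $\square$

### C. The Remaining Competitors

Call $A$ *large* if $\alpha>\alpha_0$ and, when $\tau>0$, also $\alpha<1-\alpha_0$. There is a constant $c_1>0$ such that every large set satisfies
$$
\Psi_j(1-2\alpha')\le k^{-c_1}\quad\text{for all but at most one }j. \tag{17}
$$
This is immediate for the Poisson ensemble. For the near-regular ensemble and large $k$, either $|1-2\alpha'|\le1-\alpha_0$, or $\tau=0$ and $1-2\alpha'<0$. In the second case, (17) holds because the degrees are odd.

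Define
$$
\Gamma(\mathbf u')=P(\mathbf u'|\mathbf V)\prod_j\bigl(1+t_j(-1)^{(\mathbf u'\mathbf G)_j}\bigr).
$$
Then $\Gamma(\mathbf U)=e^S$, and $D(A)\le0$ exactly when $\Gamma(\mathbf U+\mathbf 1_A)\ge e^S$. To obtain the correct coefficient of $\delta$, we weight the first moment of $\Gamma$ by an output measure of the kind used in the converse.

*Lemma 7:* Put $a=(1+\beta)\delta+k^{0.45}$. With high probability,
$$
\sum_{A\text{ large}}\Gamma(\mathbf U+\mathbf 1_A)<e^a.
$$

*Proof:* Let $M=\lceil\ln^2k\rceil$, and let $\tilde s_i$ be $s_i$ rounded toward zero to a multiple of $1/M$. Given $\mathbf U$, $\mathbf V$ and a competitor $\mathbf u'$, label row $i$ by $(\bar U_i,\bar u_i',\tilde s_i)$. There are $O(M)$ labels. Let $\nu$ be their distribution under $(\pi_i)$.

Let $\mathbf U'$ be a conditionally independent copy of $\mathbf U$ given $\mathbf V$, and let $\nu_0$ be the law of $(\bar U_1,\bar U_1',\tilde s_1)$. Call $\mathbf u'$ *typical* if $\|\nu-\nu_0\|_1\le1/M$. Hoeffding's inequality, applied to each set of labels, gives
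$$
\Pr\{\mathbf U'\text{ is not typical}\}\le2^{O(M)}e^{-\Omega(k/M^2)}. \tag{18}
$$

*Atypical competitors.* Given $\mathbf U$, $\mathbf V$ and the graph, the variables $t_j$ are independent with means $\eta\bar X_j$. Apply Lemma 5 with the two labels $\bar U_i\bar u'_i=\pm1$. For a large set $A$, (17) shows that the mean of the product in $\Gamma$ over the noise and the graph is at most
$$
(N+1)^2\prod_j\bigl(1+\eta\Psi_j(1-2\alpha')\bigr)\le2(N+1)^2e^{mk^{-c_1}}.
$$
Multiplying by (18) gives $o(1)$. Hence the large atypical competitors contribute at most $1$ with high probability.

*Typical competitors.* Fix $\gamma\in(0,1)$ with $2(1-\gamma)/\eta\le\beta/2$. Let $b_j$ be $\gamma$ times the product of $\tilde s_i$ over the edges at column $j$, counted with multiplicity. Put $\tilde T=\sum_j\ln(1+t_jb_j)$.

For $x,x'\in\{\pm1\}$ and $|b|\le\gamma$, symmetry of $t$ gives
$$
F:=\mathbf E_Q\frac{(1+tx)(1+tx')}{1+tb}=1+(x-b)(x'-b)\sum_{n\ge1}\eta_nb^{2n-2}.
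$$
The mean of $e^{-\tilde T}\Gamma(\mathbf u')$ over the channel noise is thus $P(\mathbf u'|\mathbf V)\prod_jF_j$. In $F_j$, the quantities $x$, $x'$ and $b/\gamma$ are the products of the three label coordinates at column $j$. Writing $\langle\cdot\rangle$ for the mean under $\nu$, we get
$$
\begin{aligned}
\mathbf E_\nu F_j-1=\sum_{n\ge1}\eta_n\gamma^{2n-2}\Bigl[&\Psi_j\bigl(\langle\bar u\bar u'\tilde s^{2n-2}\rangle\bigr)-\gamma\Psi_j\bigl(\langle\bar u\tilde s^{2n-1}\rangle\bigr)\\
&-\gamma\Psi_j\bigl(\langle\bar u'\tilde s^{2n-1}\rangle\bigr)+\gamma^2\Psi_j\bigl(\langle\tilde s^{2n}\rangle\bigr)\Bigr].
\end{aligned}
$$
Under $\nu_0$, the four arguments are $\mathbf Es^2\tilde s^{2n-2}$, $\mathbf Es\tilde s^{2n-1}$, $\mathbf Es\tilde s^{2n-1}$ and $\mathbf E\tilde s^{2n}$. For typical $\mathbf u'$, all four arguments are therefore within $3/M$ of $\mathbf E\tilde s^{2n}\in[0,\tau]$, uniformly in $n$. Since $\Psi_j$ has nonnegative coefficients and $\eta_n\le1$,
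$$
\mathbf E_\nu F_j-1\le\frac{(1-\gamma)^2\Psi_j(\tau)+(12/M)\,\Psi_j'(\tau+3/M)}{1-\gamma^2}\le(1-\gamma)\Psi_j(\tau)+\frac1k
$$
for large $k$. The last step uses $\Psi_j'(\tau+3/M)=O(\ln k)\Psi_j(\tau)$. The only exception is the near-regular ensemble with $\tau=0$, where this derivative is smaller than every fixed power of $1/k$.

In both ensembles, $\sum_j\Psi_j(\tau)\le2\delta/\eta$ by (3). In the Poisson case we also use that a column's weight is at most its degree. Lemma 5 now gives
$$
\mathbf E\Bigl[e^{-\tilde T}\sum_{\mathbf u'\text{ typical}}\Gamma(\mathbf u')\Bigr]\le\exp\bigl[\beta\delta/2+O(\ln^3k)\bigr].
$$
By Markov's inequality, with high probability,
$$
\sum_{\mathbf u'\text{ typical}}\Gamma(\mathbf u')\le\exp\bigl[\tilde T+\beta\delta/2+k^{1/4}\bigr]. \tag{19}
$$

It remains to bound $\tilde T$. In either ensemble, the expected number of pairs of parallel edges is $O(\ln^2k)$. With high probability, at most $k^{1/4}$ columns have parallel edges and all row degrees are at most $k^{1/4}$. Each such column contributes at most $\ln2$ to $\tilde T$.

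The submatrix formed by the other columns satisfies (8). Its penalty is at most $\delta^*$ in the near-regular ensemble, and is bounded above by (12) in the Poisson ensemble. Lemma 4 gives $\tilde T\le(1+o(1))\delta+O(k^{7/16})$ with high probability. Substitute this into (19) and add the atypical contribution. Since $7/16<0.45$, the lemma follows. $\square$

### D. Proof of Theorem 2 for Logarithmic Weights

By Lemmas 6 and 7, the following holds outside an event of probability $o(1)$: if $S\ge a$, then every set with $D(A)\le0$ is free of collisions.

Let $\mathcal I$ be the set of rows without parallel edges. For $i\in\mathcal I$, let $\phi_i$ be $0$, $1/2$ or $1$ according as $D(\{i\})$ is negative, zero or positive. Suppose that we are outside the exceptional event, that $S\ge a$, and that all $\phi_i$ are positive. By (14), no $D(A)$ is negative, and $D(A)=0$ only if $A$ consists of rows with $\phi_i=1/2$. Thus $\phi\ge\prod_{i\in\mathcal I}\phi_i$, an inequality that is trivial when some $\phi_i$ vanishes.

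Given the graph, the functions $\phi_i$ and $1\{S\ge a\}$ are nonnegative and nondecreasing in $\mathbf L$, and $\mathbf E\phi_i=1-p(w_i)$. Harris's inequality gives
$$
\mathbf EP_c(\mathbf G)\ge\mathbf E\Bigl[\prod_{i\in\mathcal I}\bigl(1-p(w_i)\bigr)\Bigr]\Pr\{S\ge a\}-o(1).
$$
In the Poisson ensemble, the first factor is at least $\mathbf E\Pi_{\mathbf G}=e^{-\lambda^{\rm B}}-o(1)$. In the near-regular ensemble, it is at least $\prod_i(1-p(w_i^\circ))=e^{-\lambda^*}-o(1)$, because $\max_ip(w_i^\circ)\to0$ and $\lambda^*=O(1)$. Since $k^{0.45}=o(\sigma)$, (6) gives the lower bound in (4). $\square$

### E. Proof of Theorem 2 for Larger Densities

Suppose that $d/\ln k\to\infty$. It suffices to show that $P\ge\Phi((mC-kH)/\sigma)-o(1)$.

For optimal codes, apply the case already proved at the smaller density $K\ln k/k$. For a sufficiently large constant $K$, both $\lambda^*$ and $\delta^*$ tend to zero at that density.

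For BGMCs, the bits of $\mathbf 1_A\mathbf G$ are independent with mean $(1-(1-2\rho)^\omega)/2$, and $(1-2\rho)^\omega\le e^{-\alpha d}$. Thus (16) holds without its prefactor. Now $\ln(e/\alpha)=o(d)$ for all $\alpha\ge1/k$, so the union bound following (16) excludes every nonempty set with $\alpha\le\alpha_0$. The other sets satisfy
$$
\mathbf E\sum_{A:\,\alpha>\alpha_0}\Gamma(\mathbf U+\mathbf 1_A)\le(1+e^{-\alpha_0d})^m=1+o(1).
$$
Hence $P^{\rm B}\ge\Pr\{S\ge k^{1/4}\}-o(1)$, and (6) applies. This proves (4). Letting $\beta\to0$ gives the last assertion of Theorem 2. $\square$

### F. Proof of Corollary 1

Lemma 1 gives $\lambda=O(k^{1-c\xi_{\rm row}})=o(1)$. The quantity $\delta^*/m$ is the piecewise linear interpolation of $\Delta$ at $N/m$, while
$$
\frac{\delta^{\rm B}}m=\sum_{n\ge1}\frac{\eta_n\bigl(1-\rho(1-\tau_n)\bigr)^k}{2n(2n-1)}.
$$
At $m=m_0$ we have $\rho k=c(C/H)\ln k+o(1)$. Together with (3), this gives the stated order of $\delta_0$.

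Let $g$ be the bracket in (5), so that $g=\Omega(\sqrt k)$ and $g\le k^{1-\Omega(1)}$. Over the range $0\le Cm-kH\le2g$, the mean column weight $\rho k$ varies by $o(1)$. The expressions above and (3) show that $\delta=(1+o(1))\delta_0$ throughout this range. Also $\sigma=(1+o(1))\sigma_0$.

Fix $\beta\in(0,1/4)$ and let $k$ be large. Within this range, (4) gives $P>1-\epsilon$ when $Cm-kH\ge(1+2\beta)g$, and $P<1-\epsilon$ when $Cm-kH\le(1-2\beta)g$. If $m<m_0$, append zero columns and apply Theorem 1 at length $m_0$. This gives $P\le1/2+o(1)<1-\epsilon$. Letting $\beta\to0$ proves (5).

For unconstrained linear codes, Theorem 1 and the case $\rho=1/2$ of Theorem 2 give the same expansion without $\delta_0$. The two expansions agree exactly when $\delta_0=o(\sqrt k)$, that is, when $c\,\xi_{\rm col}>1/2$. $\square$

## V. Conclusions

For nondegenerate Bernoulli sources and BIOS channels, we have sharpened the coding theorem of [1] to matching second-order bounds at densities down to order $(\ln k)/k$. The bounds cover both the BGMC ensemble and the optimal matrix with a given number of ones. Row weights determine the error floor, column weights determine the shift of the waterfall, and a near-regular ensemble optimizes both at once.

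When the penalty $\delta$ is much larger than $\sqrt k$, our result locates the waterfall to within $o(\delta)$ but does not determine its shape. The achievability results use MAP decoding, and we make no claim about decoding complexity.
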